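\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\fr}{\mathrm{fr}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Phase transitions for twisted Toeplitz matrices]{Phase transitions for structured random perturbations of banded twisted Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{twisted Toeplitz matrices, asymptotics of eigenvalues, random perturbations, complex WKB method}
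\subjclass[2020]{Primary 15B52; Secondary 15B05, 34M60, 47B35}

\begin{abstract}
Three spectral pictures are associated with a non-Hermitian twisted Toeplitz matrix $T_n(a)$: curves without noise, the average of the frozen Schmidt--Spitzer laws under noise in the band, and the Weyl law under full noise. We study the two transitions between them for $T_n(a)+\sigma_nX_n$. Here $X_n$ has bandwidth $W_n$, $\sigma_n^2(1+W_n)\to0$, and the entries are i.i.d., centered, of finite variance and logarithmically anti-concentrated (a bounded density suffices).

For every continuous banded symbol we find the limiting distribution when $\log(1/\sigma_n)=o(n)$ and $W_n^{-1}\log(1/\sigma_n)\to\kappa\in[0,\infty]$. It passes from the frozen law at $\kappa=\infty$ to the Weyl law at $\kappa=0$. For non-degenerate analytic symbols and noise of size $e^{-\tau n}$ in the band of $T_n(a)$, we prove that a limit exists for all small $\tau>0$. Away from finitely many curves it is given by a penalized Schmidt--Spitzer formula. For these symbols and this band, the frozen law holds if and only if $\log(1/\sigma_n)=o(n)$. If moreover the dominant roots are exchanged at most once and the unperturbed limit exists, we determine the limit for every $\tau$.
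\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $a(x,z)=\sum_{k=-q}^p a_k(x)z^k$, where the $a_k$ are continuous complex functions on $[0,1]$, and put $m=p+q$. The banded \emph{twisted Toeplitz matrix} with symbol $a$ has entries
\[
(T_n(a))_{i,j}=a_{i-j}\Bigl(\frac{\min(i,j)}{n}\Bigr),\qquad 1\le i,j\le n.
\]
Freezing $x$ gives a Toeplitz symbol $a_x=a(x,\cdot)$. By the theorems of Schmidt--Spitzer \cite{SS} and Hirschman \cite{Hi} (see also \cite{BG}), the eigenvalue distributions of $T_n(a_x)$ converge to a measure $\nu_x$. If $a_x$ contains both positive and negative powers of $z$, then $\nu_x$ has a density with respect to arc length on a finite union $\Lambda(a_x)$ of analytic arcs. Otherwise it is the point mass at $a_0(x)$. When $p,q\ge1$ and $a_p(x)a_{-q}(x)\ne0$, the set $\Lambda(a_x)$ consists of those $\lambda$ for which the $q$-th and $(q+1)$-st smallest roots of $a_x(z)=\lambda$ have equal moduli. In all cases the logarithmic potential $\int\log|\lambda-w|\,d\nu_x(w)$ equals $\inf_{\rho\in\R}J(x,\lambda,\rho)$, where
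\[
J(x,\lambda,\rho)=\frac1{2\pi}\int_0^{2\pi}\log\bigl|a(x,e^{\rho+i\theta})-\lambda\bigr|\,d\theta .
\]

For Hermitian $T_n(a)$ the eigenvalues follow the \emph{Weyl law}, which is the image under $a$ of the normalized Lebesgue measure on $[0,1]\times\T$ \cite{KMS,Ti}. In the non-normal case there are three different pictures. Without noise, the eigenvalues appear to gather on curves. This has been proved in solvable cases \cite{BS}, and by Shapiro \cite{Sh} for a class of discrete Schr\"odinger operators with analytic potential of monotone imaginary part. Polynomially small noise in all entries restores the Weyl law in the settings of \cite{BPZ1,BPZ2,No,SV}. Finally, Giandinoto and Shapiro \cite{GS} observed that noise confined to the band of $T_n(a)$ leads to the \emph{frozen law}
\[
\mu^{\fr}=\int_0^1\nu_x\,dx,
\]
whose potential we denote by $U^{\fr}$. They state this as a theorem for tridiagonal symbols and as a conjecture for banded ones.

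How wide must the noise be to produce the Weyl law, how small must it be to leave the curves intact, and what happens in between? To study these questions we consider
\[
R_n=T_n(a)+\sigma_nX_n,\qquad \sigma_n>0.
\]
The entries of $X_n$ with $-W_n^-\le i-j\le W_n^+$ are independent copies of a complex random variable $\xi$, and the others vanish. Here $0\le W_n^\pm<n$. We assume throughout that
\begin{equation}
\label{eq:noise}
\begin{gathered}
\E\xi=0,\qquad \E|\xi|^2=1,\qquad \sup_{w\in\C}\E\bigl(\log^-|\xi-w|\bigr)^2<\infty,\\
\sigma_n^2(1+W_n^++W_n^-)\longrightarrow0 .
\end{gathered}
\end{equation}
The logarithmic condition holds if $\xi$ has a bounded density on $\R$ or on $\C$. It excludes atoms. We write $\mu_n$ for the normalized eigenvalue-counting measure of $R_n$, and
\[
\ell_n=\log(1/\sigma_n).
\]
Our first result covers all bandwidths.

\begin{theorem}
\label{thm:width}
Let $a$ be any continuous banded symbol. Assume \eqref{eq:noise}, $\ell_n=o(n)$, and $\ell_n/W_n^\pm\to\kappa_\pm\in[0,\infty]$, with $\ell_n/0=\infty$. Then $\mu_n$ converges weakly in probability to the probability measure with potential
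\begin{equation}
\label{eq:width}
U(\lambda)=\int_0^1u(x,\lambda)\,dx,\qquad
u(x,\lambda)=\inf_{-\kappa_-\le\rho\le\kappa_+}J(x,\lambda,\rho).
\end{equation}
\end{theorem}

For $\kappa_\pm=\infty$ this is the frozen law, so Conjecture 4.1 of \cite{GS} holds under \eqref{eq:noise} when $\ell_n=o(n)$. For $\kappa_\pm=0$ it is the Weyl law. Thus, for polynomially small noise, the transition takes place at bandwidths of order $\log n$. In the tridiagonal case each frozen segment opens into a confocal ellipse at an explicit critical bandwidth (Example \ref{ex:ellipse}).

The second transition takes place when $\ell_n$ is of order $n$. For it we make the following assumptions.
\begin{enumerate}
\item[(A1)] $p,q\ge1$, the $a_k$ are real-analytic on $[0,1]$, and $a_pa_{-q}$ has no zero there.
\item[(A2)] For each $x\in[0,1]$ the critical points of $a_x$ are non-degenerate.
\item[(A3)] No $\lambda\in\C$ lies on $\Lambda(a_x)$ for infinitely many $x$.
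\end{enumerate}
For a tridiagonal symbol satisfying (A1), condition (A2) is automatic, and (A3) holds unless the lines containing the segments $\Lambda(a_x)$ all pass through one point.

The critical values of the $a_x$ trace out a union $\mathcal C$ of finitely many analytic curves or points. For $\lambda\notin\mathcal C$ we label the roots $z_1(x,\lambda),\dots,z_m(x,\lambda)$ of $a_x(z)=\lambda$ \emph{continuously in $x$}. A \emph{history} is a piecewise constant map $I$ from $[0,1]$ to the $q$-element subsets of $\{1,\dots,m\}$. Its number of exchanges and its value are
\begin{gather*}
\#I=\sum_{0<x<1}|I(x+)\setminus I(x-)|,\\
H_I(\lambda)=\int_0^1\Bigl(\log|a_{-q}(x)|-\sum_{j\in I(x)}\log|z_j(x,\lambda)|\Bigr)dx .
\end{gather*}
The \emph{dominant} history selects the $q$ smallest roots. It has the largest value, namely $U^{\fr}(\lambda)$. We denote its number of exchanges by $N(\lambda)$, which is finite by (A3).

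\begin{theorem}
\label{thm:size}
Assume \eqref{eq:noise} and \textup{(A1)--(A3)}, and let $W_n^+=p$, $W_n^-=q$.
\begin{enumerate}[\upshape(i)]
\item There is $\tau_0=\tau_0(a)>0$ such that, if $\ell_n/n\to\tau\in(0,\tau_0)$, then $\mu_n$ converges weakly in probability to a probability measure $\mu_\tau$ depending only on $a$ and $\tau$.
\item For every compact $K\subset\C\setminus\mathcal C$ there is $\tau_K\in(0,\tau_0]$ such that, for $\tau<\tau_K$, the potential of $\mu_\tau$ is given a.e.\ on $K$ by
\begin{equation}
\label{eq:history}
\Phi_\tau(\lambda)=\sup_I\bigl(H_I(\lambda)-\tau\,\#I\bigr).
\end{equation}
\item $\mu_n\to\mu^{\fr}$ weakly in probability if and only if $\ell_n=o(n)$.
\end{enumerate}
\end{theorem}

Nothing is assumed here about the unperturbed eigenvalues. When at most one exchange occurs, we can follow the transition all the way to them.

\begin{theorem}
\label{thm:simple}
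In the setting of Theorem \ref{thm:size}, suppose that $N(\lambda)\le1$ for a.e.\ $\lambda$, and that the eigenvalue distributions of $T_n(a)$ converge to a measure with potential $U^{\det}$. If $\ell_n/n\to\tau\in(0,\infty)$, then $\mu_n$ converges weakly in probability to the measure with potential
\[
\max\bigl\{U^{\det},\,U^{\fr}-\tau\bigr\}.
\]
\end{theorem}

Both additional hypotheses hold for the monotone class of \cite{Sh} and for the first example of \cite{GS}. In these cases a two-dimensional region, on which the frozen law holds exactly, coexists with the unperturbed arcs and disappears at a finite value of $\tau$ (Example \ref{ex:melt}).

\begin{remark}
For fixed $\tau$, only boundedly many exchanges matter in \eqref{eq:history} on a compact subset of $\C\setminus\mathcal C$. Also, $H_I$ is real-analytic in $\lambda$ and in the exchange times. So $\Phi_\tau$ is continuous and subanalytic \cite{BM}. Consequently, in the interior of $K$, the measure $\mu_\tau$ is the sum of a piecewise analytic density and a measure on a locally finite union of analytic arcs.
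\end{remark}

\begin{remark}
No lower bound on $\sigma_n$ is imposed in \cite{GS}. Theorem \ref{thm:size}(iii) shows that one is needed, already in the tridiagonal case. The proof in \cite{GS} controls the potential only outside $\bigcup_x\Lambda(a_x)$, and this union usually has positive area. We do not use the results of that paper.
\end{remark}

Several ideas below have earlier sources. The rescaling $z\mapsto e^\rho z$ goes back to \cite{SS}, and the minimization of $J$ is the one-dimensional case of the amoeba formula \cite{WSW}. Shifted Toeplitz determinants are used in \cite{BPZ2,DK}, the expansion in minors in \cite{BPZ1,BPZ2}, and frozen blocks in \cite{GS}. Han and Song \cite{HS} compare logarithmic potentials with second moments of determinants for matrices with a variance profile. Histories appear in \cite{Sh}, in a conditional description of the unperturbed tridiagonal problem. For a first order differential operator under exponentially small unstructured noise, Vogel \cite{Vo} found an accumulation of eigenvalues at the edge of the region where the Weyl law holds.

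Section \ref{sec:prel} contains the probabilistic and WKB tools. Theorem \ref{thm:width} is proved in Section \ref{sec:width}, and Theorems \ref{thm:size} and \ref{thm:simple} in Section \ref{sec:size}. Section \ref{sec:ex} gives two examples and a conjecture for discrete noise.

\section{Preliminary results}
\label{sec:prel}

All three proofs compare $P=P_{n,\lambda}=\det(R_n-\lambda)$ with its largest coefficient as a polynomial in the noise. We first justify this comparison, and then prove two lemmas that will let us evaluate the coefficients for analytic symbols. The letters $C,c$ denote positive constants independent of $n$.

Put $U_n(\lambda)=\frac1n\log|P|$. Schur's inequality and \eqref{eq:noise} give $\E\int|w|^2d\mu_n\le C$, and therefore $\E\int_K|U_n|^2\le C_K$ for compact $K$. This has the following standard consequences. If $U_n(\lambda)$ converges in probability to a deterministic $U(\lambda)$ for a.e.\ $\lambda$, then $\E\int_K|U_n-U|\to0$, and $\mu_n$ converges weakly in probability to the probability measure with potential $U$. If the eigenvalues lie in a fixed disc with probability $1-o(1)$, it suffices to have convergence on a larger disc. Conversely, if $\mu_n\to\mu$ in probability, then $U_n$ tends in probability, in the sense of distributions, to the potential of $\mu$.

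A \emph{matching} is a set $S$ of positions in the band of $X_n$, no two of which share a row or a column. Let $d_S$ be the modulus of the minor of $T_n(a)-\lambda$ obtained by deleting the rows and columns of $S$. Then
\[
P=\sum_Sc_S\prod_{(i,j)\in S}\xi_{ij},\qquad |c_S|=\sigma_n^{|S|}d_S .
\]
We write $\|P\|_t=(\E|P|^t)^{1/t}$.

\begin{lemma}
\label{lem:prob}
We have $\|P\|_2^2=\sum_S|c_S|^2$, and $\|P\|_1\ge C_0^{-|S|}|c_S|$ for every $S$, where $C_0$ depends only on $\xi$. If $\log\|P\|_2-\log\|P\|_1=o(n)$, then
\[
U_n(\lambda)-\tfrac1n\log\|P\|_2\longrightarrow0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
The monomials are orthonormal. The bounded function $g(\xi)=(\omega-\E\omega)/\E|\xi|$, where $\omega=\bar\xi/|\xi|$, satisfies $\E g=0$ and $\E g\xi=1$. Hence $c_S=\E[P\prod_Sg(\xi_{ij})]$, which proves the second assertion.

Next we show that every $Y=w_0+\sum_{j\ge1}w_j\xi_j$ with $\E|Y|^2=1$ satisfies
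\begin{equation}
\label{eq:affine}
\E(\log|Y|)^2\le C .
\end{equation}
Only $\log^-|Y|$ is at issue. Let $v^2=\sum_{j\ge1}|w_j|^2>0$ and $r=\max_{j\ge1}|w_j|$. For independent real $Z_j$ and $0<t_j\le t$, the Kolmogorov--Rogozin inequality \cite{Pe} states that
\[
\mathcal Q\Bigl(\sum Z_j,t\Bigr)\le Ct\Bigl(\sum t_j^2\bigl(1-\mathcal Q(Z_j,t_j)\bigr)\Bigr)^{-1/2},
\]
where $\mathcal Q(Z,t)=\sup_y\prob(y\le Z\le y+t)$. Since $\xi$ is not constant, there is $\epsilon>0$ such that, for each $w_j\neq0$, the real or the imaginary part of $w_j\xi_j$ has $\mathcal Q(\cdot,\epsilon|w_j|)\le1-\epsilon$. Thus $\prob(|Y|\le t)\le Ct/v$ for $t\ge r$. In the inequality
\[
\log^-|Y/v|\le\min\{\log^-|Y/v|,\log(v/r)\}+\log^-|Y/r|,
\]
the first term therefore has an exponential tail. The second is bounded in $L^2$ by \eqref{eq:noise}, after conditioning on all variables except one with $|w_j|=r$. This proves \eqref{eq:affine} for $v\ge1/2$. For $v<1/2$, use in addition $\prob(|Y|<1/2)\le Cv^2$ and
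\[
\log^-|Y|\le\log2+\log(1/v)\mathbf 1_{\{|Y|<1/2\}}+\log^-|Y/v| .
\]

Let $f=\log|P|$, and let $\E_i$ denote expectation over the $i$-th row. As $P$ is affine in each row, \eqref{eq:affine} shows by induction on the rows that $f$ is integrable. Together with $e^y\le1+y+y^2\max(1,e^y)$, it also gives $\E_ie^{t(f-\E_if)}\le e^{Ct^2}$ for $0<t\le1$. By Jensen's inequality the same conditional bound holds for the differences of the martingale that reveals the rows one at a time. Hence
\[
\E f+Ctn\ \ge\ \log\|P\|_t\ \ge\ \log\|P\|_2-\frac2t\log\frac{\|P\|_2}{\|P\|_1},
\]
where the last step is H\"older's inequality. Since $t$ is arbitrary, $\E f\ge\log\|P\|_2-o(n)$. Finally $\E(f-\log\|P\|_2)_+\le1$, so $\E\bigl|f-\log\|P\|_2\bigr|=o(n)$.
\end{proof}

The next lemma replaces a slowly varying recurrence by a block-diagonal differential equation. Its proof is an iteration of the kind introduced by Neishtadt \cite{Ne}.

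\begin{lemma}
\label{lem:normal}
Let $A_h=A+O(h)$, $G^{\pm1}$ and $L$ be holomorphic matrix functions on a fixed neighborhood of a compact convex set $\Omega\subset\C$, where $G^{-1}AG=e^L$ and $L$ is block diagonal. Suppose that different blocks of $e^L$ have disjoint spectra, and that no two eigenvalues in one block of $L$ differ by a non-zero multiple of $2\pi i$. Then, on a smaller fixed neighborhood, there are holomorphic $G_h=G+O(h)$ and block-diagonal $L_h=L+O(h)$ such that
\[
G_h(x)^{-1}A_h(x)G_h(x-h)=Y_h(x,x-h)+O(e^{-c_0/h}).
\]
Here $c_0>0$, and $Y_h(y,x)$ is the propagator of $hY'=L_hY$ from $x$ to $y$. The constants are uniform over compact families of data.
\end{lemma}

\begin{proof}
Replacing $A_h(x)$ by $G(x)^{-1}A_h(x)G(x-h)$, we may take $G=1$. Split a holomorphic matrix function $Z$ into its block-diagonal part $Z_d$ and the remainder $Z_o$. Put
\[
\mathcal F(Z)(x)=(1+Z_o(x))^{-1}A_h(x)(1+Z_o(x-h))-Y^Z(x,x-h),
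\]
where $Y^Z$ is the propagator of $hY'=(L+Z_d)Y$. Then $\mathcal F(0)=O(h)$. The two spectral assumptions say that the pointwise linear map $\mathcal LZ=[e^L,Z_o]-d\exp_L(Z_d)$ is invertible. For small $Z$ and $V$, Duhamel's formula gives
\[
|\mathcal F(Z+V)-\mathcal F(Z)-\mathcal LV|(x)\le C\bigl((h+\|Z\|+\|V\|)\|V\|+h\|V'\|\bigr),
\]
with supremum norms over $[x-h,x]$.

Starting from $Z=0$, repeatedly add $V=-\mathcal L^{-1}\mathcal F(Z)$ and shrink the neighborhood by $Mh$. By Cauchy's estimate, $h\|V'\|$ is at most $(M-1)^{-1}$ times the supremum of $|V|$ on the previous neighborhood. For large fixed $M$ and small $h$, each step therefore halves $\sup|\mathcal F(Z)|$, and $Z$ remains $O(h)$. There is room for $c/h$ steps.
\end{proof}

For $2\times2$ blocks we use the method of progressive paths \cite{Fe}. We need it on neighborhoods that do not shrink when turning points merge.

\begin{lemma}
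\label{lem:wkb}
Let $L(x,\lambda)$ be a holomorphic $2\times2$ matrix near $(x_0,\lambda_0)\in\R\times\C$, with eigenvalues $\frac12\operatorname{tr}L\pm\sqrt Q$, where
\[
Q=(\lambda-v(x))\,Q_1(x,\lambda),\qquad v(x_0)=\lambda_0,\qquad Q_1(x_0,\lambda_0)\ne0,
\]
and $v,Q_1$ are holomorphic. Let $L_h=L+O(h)$ be holomorphic in $x$ on a fixed neighborhood of $x_0$. There are neighborhoods $O\subset\R$ of $x_0$ and $O'$ of $\lambda_0$ such that, for a.e.\ $\lambda\in O'$ and a.e.\ $(t,t')\in O^2$,
\begin{equation}
\label{eq:wkb}
Y_h(t',t)=\theta_h\bigl(r\,l^T+O(h)\bigr),\qquad \lim_{h\to0}h\log|\theta_h|\ \text{ exists and is finite.}
\end{equation}
Here $r$ is a right eigenvector of $L(t',\lambda)$ and $l$ is a left eigenvector of $L(t,\lambda)$. The same holds for a.e.\ value of one of $t,t'$ when the other equals $x_0$.
\end{lemma}

\begin{proof}
If $v$ is not constant, choose a local coordinate $\eta$ with $v=\lambda_0+\eta^k$. For $\lambda\ne\lambda_0$ the zeros of $Q$ are then the $k$-th roots of $\lambda-\lambda_0$, and they are simple. If $v$ is constant, put $\eta=x-x_0$; in this case $Q$ has no zeros for $\lambda\ne\lambda_0$.

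Fix a small disc in the $\eta$-plane, with the metric $|Q|^{1/2}|dx|$. If $O$ and $O'$ are small, any two points of $O$ are closer to each other than to the boundary of the disc. So $t$ and $t'$ are joined by a shortest curve in its interior. This curve consists of finitely many pieces on which $\sqrt Q\,dx$ has constant argument. The pieces meet at zeros of $Q$, with angles at least $\pi$ on both sides in this metric \cite[\S8]{St}.

Call a curve a \emph{leaf} if $\re(\sqrt Q\,dx)=0$ along it. We claim that, outside the null sets allowed in the statement, no piece is a leaf.

Consider first arcs that join a zero to another zero or to $x_0$. They form countably many homotopy classes. For each class, $\int\sqrt Q\,dx$ is a holomorphic function of $\lambda$ in a slit disc about $\lambda_0$. It tends to $0$ as $\lambda\to\lambda_0$ along a ray, because the arc can be contracted along with the zeros by $\eta\mapsto s\eta$. So this function is identically zero or non-constant, and it takes values in $i\R\setminus\{0\}$ only on a null set. For a.e.\ $\lambda$, therefore, no such arc is a leaf.

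Next, $Q(x,\cdot)$ is not constant. By Fubini's theorem, for a.e.\ $\lambda$ we have $Q(x,\lambda)\notin(-\infty,0]$ for a.e.\ $x\in O$. At these points the real axis is transversal to the leaves, so each leaf meets $O$ in a null set. At most three leaves issue from any point, and the claim follows.

The three leaves at a zero divide its neighborhood into three pairwise adjacent sectors of angle $\pi$. The incoming and outgoing pieces lie in different sectors. A primitive of $\sqrt Q\,dx$ maps these two sectors and their common side onto a disc slit along a vertical radius. In this disc we can bypass the center, through the opposite radius, with strictly monotone real part. We obtain a piecewise smooth path $\Gamma$ from $t$ to $t'$ that avoids the zeros, along which a continuous branch of $\sqrt Q$ satisfies $\re(\sqrt Q\,\dot\Gamma)\ge c>0$.

Diagonalize $L$ along $\Gamma$ and divide the solution by $\exp\bigl(h^{-1}\int(\frac12\operatorname{tr}L+\sqrt Q)dx\bigr)$. The equation becomes
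\[
\dot Z=\bigl(\diag(0,-2\sqrt Q\,\dot\Gamma/h)+O(1)\bigr)Z,\qquad Z(0)=1.
\]
By Gronwall's inequality $Z$ is bounded. Its second row is then $O(e^{-cs/h}+h)$ at time $s$. Inserting this in the first row gives $Z_{12}=O(h)$ and $c\le|Z_{11}|\le C$. This proves \eqref{eq:wkb}, with limit $\re\int_\Gamma(\frac12\operatorname{tr}L+\sqrt Q)dx$.
\end{proof}

\section{Proof of Theorem \ref{thm:width}}
\label{sec:width}

By Jensen's formula $J$ is convex and piecewise linear in $\rho$, and its slope is the winding number of $\theta\mapsto a(x,e^{\rho+i\theta})-\lambda$. Mahler's bound for the coefficients of a polynomial gives $J\ge\log|a_0(x)-\lambda|-m\log2$. Hence $u\in L^2([0,1]\times K)$ for compact $K$, and for a.e.\ $\lambda$ all the functions $J(\cdot,\lambda,\rho)$ are integrable. We begin with the upper bound.

\begin{lemma}
\label{lem:upper}
For a.e.\ $\lambda$ we have $\limsup\frac1n\log\|P\|_2\le U(\lambda)$.
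\end{lemma}

\begin{proof}
Let $\rho(x)$ be a step function with values in $(-\kappa_-,\kappa_+)\cup\{0\}$. Conjugate $R_n-\lambda$ by $\diag(e^{\phi_i})$, where $\phi_i=\sum_{k\le i}\rho(k/n)$. Its mean becomes a bounded band matrix $B$, and the variances become $\sigma_n^2e^{2(\phi_i-\phi_j)}$.

The row sums of these variances tend to $0$ uniformly. Indeed, let $\rho_*=\max\rho$. The terms with $j\le i$ contribute at most $\sigma_n^2(1+W_n^+)$ if $\rho_*\le0$, and at most $C\exp(2\rho_*W_n^+-2\ell_n)$ if $0<\rho_*<\kappa_+$. The terms with $j>i$ are treated in the same way.

Fix $\eta>0$, and group the matchings by their sets of rows and columns. A permanent of variances is at most the product of its row sums. So, for large $n$, the Cauchy--Binet formula gives
\[
\|P\|_2^2\le\sum_{|I|=|I'|}\eta^{\,n-|I|}|\det B_{I,I'}|^2=\det(BB^*+\eta).
\]
Counting paths, as in \cite{KMS,Ti}, shows that $\frac1n\operatorname{tr}(BB^*)^k$ tends to the mean of $|a(x,e^{\rho(x)}z)-\lambda|^{2k}$ over $[0,1]\times\T$. Approximating $\log(\cdot+\eta)$ by polynomials, and then letting $\eta\downarrow0$, we get
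\[
\limsup\tfrac1n\log\|P\|_2\le\int_0^1J(x,\lambda,\rho(x))\,dx .
\]
By approximation this also holds for measurable $\rho$ with finitely many values. Take a dense sequence $\rho_1,\rho_2,\dots$ of admissible values. Then $\min_{j\le k}J(x,\lambda,\rho_j)$ decreases to $u(x,\lambda)$, and the lemma follows by monotone convergence.
\end{proof}

Call $(x,\lambda)$ \emph{regular} if the infimum in \eqref{eq:width} is attained at a finite $\rho_0$ with $\lambda\notin a(x,e^{\rho_0}\T)$. For each $x$, almost every $\lambda$ is regular. Indeed, if $\lambda\notin\operatorname{supp}\nu_x$, then $J$ has slope $0$ on an open interval. Either this interval meets $[-\kappa_-,\kappa_+]$, or the infimum is attained at a finite endpoint. In the second case we only have to exclude one curve for each endpoint.

\begin{lemma}
\label{lem:block}
Let $(x_0,\lambda)$ be regular and let $\epsilon>0$. Then $x_0$ has a neighborhood $O$ with the following property. Let $B$ be a principal block of $T_n(a)-\lambda$ on $n'\ge cn$ consecutive indices in $nO$. For large $n$ there is a matching $S$ in this block, with $|S|=o(n)$, whose coefficient in the determinant of the perturbed block has modulus at least $e^{n'(u(x_0,\lambda)-\epsilon)}$.
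\end{lemma}

\begin{proof}
Number the indices $1,\dots,n'$ and conjugate by $\diag(e^{\rho_0i})$, which does not change the coefficients. Now $B$ is close in norm to the Toeplitz matrix with symbol $f(z)=a(x_0,e^{\rho_0}z)-\lambda$, and the noise at $(i,j)$ has size $\sigma_ne^{\rho_0(i-j)}$. Transposing if necessary, we may assume that $f$ has winding number $-w\le0$.

Let $B'$ be obtained from $B$ by deleting the last $w$ rows and the first $w$ columns. It is close in norm to $T_{n'-w}(z^wf)$. The symbol $z^wf$ has no zeros on $\T$ and has winding number $0$. By the finite section theorem and Szeg\H o's theorem \cite{BG}, the inverses of $T_k(z^wf)$ are bounded for large $k$, and $\frac1k\log|\det T_k(z^wf)|\to J(x_0,\lambda,\rho_0)$. Consequently, for small $O$ and large $n$,
\[
|\det B'|\ge e^{n'(u(x_0,\lambda)-\epsilon/2)} .
\]
If $w=0$, take $S=\emptyset$.

If $w>0$, then $J$ has negative slope at its minimizer, so $\rho_0=\kappa_+<\infty$. We link the deleted rows to the deleted columns by $w$ chains of noise entries. Put $W=\min\{W_n^+,\lfloor\sqrt{n\ell_n}\rfloor\}$. Then $W\to\infty$, $W=o(n)$, and $\ell_n=(\rho_0+o(1))W$. Choose integers $0=t_0<\dots<t_k=n'-w$ whose gaps are at most $W-2m$ and are all $(1-o(1))W$. Put $I_r=\{t_r+1,\dots,t_r+w\}$.

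Expand $\det B'$ successively along the rows in $I_1,\dots,I_{k-1}$, keeping the largest term each time. Each step deletes one row and one column within distance $m$ of it, and reduces the modulus of the determinant by at most a constant factor. Let $I_r'$ be the set of columns deleted with $I_r$, and put $I_0'=I_0$.

Let $S$ match the rows $I_r$ with the columns $I_{r-1}'$ for $1\le r\le k$. Its positions satisfy $(1-o(1))W\le i-j\le W$. They therefore lie in the band and carry noise of size $e^{o(W)}$. Since $|S|=O(n/W)$, the coefficient of $S$ has modulus at least $e^{-o(n)}|\det B'|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
Divide $[0,1]$ into $M$ equal intervals and the indices into the corresponding groups. Reserve the last $m$ indices of each group. The remaining principal blocks $B_1,\dots,B_M$ of $T_n(a)-\lambda$ do not interact. For $x$ in the $j$-th interval put
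\[
g_{n,M}(x,\lambda)=\frac Mn\log\max_SC_0^{-|S|}|c_S^{(j)}|,
\]
where $c_S^{(j)}$ denotes the coefficient of a matching $S$ within the $j$-th block. Combine the optimal matchings with the diagonal positions at the reserved indices. These positions cost a factor $(\sigma_n/C_0)^{mM}=e^{-o(n)}$, so Lemma \ref{lem:prob} gives
\[
\tfrac1n\log\|P\|_1\ge\int_0^1g_{n,M}(x,\lambda)\,dx-o(1).
\]

By Lemma \ref{lem:block}, $\lim_M\limsup_n(u-g_{n,M})_+=0$ at almost every $(x,\lambda)$. Moreover $g_{n,M}\ge\frac Mn\log|\det B_j|$. The right-hand side is the potential of a measure of mass at most $1$ in a fixed disc. Thus $(u-g_{n,M})_+$ is bounded in $L^2([0,1]\times K)$, uniformly in $n$ and $M$. Truncation and Fatou's lemma now give
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\int_K\int_0^1(u-g_{n,M})_+=0 .
\]
Hence $(U-\frac1n\log\|P\|_1)_+\to0$ in $L^1_{\mathrm{loc}}$. By Lemma \ref{lem:upper}, every subsequence has a further subsequence along which $\frac1n\log\|P\|_1$ and $\frac1n\log\|P\|_2$ both tend to $U$ almost everywhere. Lemma \ref{lem:prob} completes the proof.
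\end{proof}

\section{Proof of Theorems \ref{thm:size} and \ref{thm:simple}}
\label{sec:size}

We now assume (A1)--(A3), and we let $h=1/n$ and $\ell_n/n\to\tau\in(0,\infty)$. We first show that the noise acts like the most favorable perturbation of the transfer matrices of size $e^{-\tau n}$. For small $\tau$ this absorbs the error in Lemma \ref{lem:normal}.

Row $i$ of the equation $(T_n(a)-\lambda)\psi=0$ says that $(\psi_{i+q},\dots,\psi_{i-p+1})^T$ is obtained from the preceding such vector by an invertible companion matrix $A_h(ih)$. For columns outside $1,\dots,n$ we use the same formula for the entries. The function $A_h=A+O(h)$ is holomorphic near $[0,1]$, and $A(x)$ has eigenvalues $1/z_j(x,\lambda)$.

Write $\widehat B$ for the $q$-th exterior power of a matrix $B$, and put $e=e_1\wedge\dots\wedge e_q$. Solving the recurrence for $\psi_{n+1},\dots,\psi_{n+q}$ in terms of $\psi_1,\dots,\psi_q$ gives the usual identity
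\begin{equation}
\label{eq:transfer}
\det(T_n(a)-\lambda)=\pm\prod_{i=1}^na_{-q}(ih)\cdot e^T\widehat A_h(1)\cdots\widehat A_h(h)\,e .
\end{equation}
The corresponding identity holds for every small perturbation within the band, and its left-hand side does not involve the entries outside the matrix. If the roots are simple, the eigenvectors of $A(x)$ form a Vandermonde matrix $V$. The minors of $V$ on consecutive rows do not vanish. Together with Jacobi's formula for the minors of an inverse, this gives
\begin{equation}
\label{eq:vander}
\text{all coordinates of }\ e^T\widehat V\ \text{ and of }\ \widehat V^{-1}e\ \text{ are non-zero.}
\end{equation}

Let $\gamma(x)$ be the logarithm of the spectral radius of $\widehat A(x)$, so that $U^{\fr}(\lambda)=\int_0^1(\log|a_{-q}|+\gamma)$. Put $\Pi_0=\Pi_1=ee^T$, and let $\Pi_x$ be the identity for $0<x<1$. For $0\le x<y\le1$ define
\begin{gather*}
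D_n(x,y)=\frac1n\log\sup\bigl\|\Pi_y\widehat B_{\lfloor ny\rfloor}\cdots\widehat B_{\lfloor nx\rfloor+1}\Pi_x\bigr\|,\\
\delta_n(x,y)=\int_x^y\gamma-D_n(x,y).
\end{gather*}
The supremum is over \emph{all} matrices with $\|B_i-A_h(ih)\|\le e^{-\tau n}$. We record three facts.

\smallskip
(a) The products $\widehat B_{\lfloor ny\rfloor}\cdots\widehat B_{\lfloor nx\rfloor+1}$ have norm at most $\exp(n\int_x^y\gamma+o(n))$. To see this, use norms adapted to the spectral radius on finitely many short intervals. In particular $\delta_n\ge-o(1)$.

(b) Suppose that $e^{-\tau n}$ is replaced by $e^{-\tau n+o(n)}$ in such a supremum, with any bounded end factors. Then its normalized logarithm, truncated from below at any constant, changes by $o(1)$. This follows from Hadamard's three circles theorem, since the supremum at radius $1$ is at most $C^n$.

(c) Split $[x,y]$ into $r$ intervals, and let $M_1,\dots,M_r$ be the unperturbed products over them. Then
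\begin{equation}
\label{eq:align}
D_n(x,y)\ge\sum_{j=1}^r\tfrac1n\log\|\widehat M_j\|-q(r+1)\tau-o(1).
\end{equation}
Indeed, $\widehat B_i$ is a polynomial of degree $q$ in $B_i$. So we may multiply one factor by an arbitrary unitary matrix at the cost $ce^{-q\tau n}$. With $r+1$ unitary matrices we can align the leading $q$-dimensional singular subspaces of the $M_j$ with each other and with $e$. In particular $D_n\ge-C$.

\begin{lemma}
\label{lem:reduce}
For every $\lambda$, the three numbers
\begin{gather*}
\tfrac1n\log\|P\|_2,\qquad \int_0^1\log|a_{-q}|+D_n(0,1),\\
V_n(\tau):=\max_S\bigl(\tfrac1n\log d_S-\tau|S|\bigr)
\end{gather*}
differ by $o(1)$, and $U_n(\lambda)$ differs from them by $o(1)$ in probability.
\end{lemma}

\begin{proof}
A perturbation within the band can change the first row of each companion matrix arbitrarily. If $B_1,\dots,B_m$ are companion matrices with first rows $r_j$, then the rows of $B_m\cdots B_1$, from the bottom up, are $r_jB_{j-1}\cdots B_1$. We can solve these relations successively for $r_1,\dots,r_m$. So any $O(\sigma_n)$ change of a product of $m$ factors is realized by an $O(\sigma_n)$ change of their first rows.

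Group the $n$ factors into strings of lengths between $m$ and $2m-1$. Then \eqref{eq:transfer} and (b) show that the second number equals $\frac1n\log P^*+o(1)$, where $P^*=\sup_{|\xi_{ij}|\le1}|P|$. In particular $P^*\ge e^{-Cn}$.

Both $P^*$ and $\|P\|_2$ lie between $\max|c_S|$ and $\sum|c_S|$. The terms of degree $k$ contribute at most $C^n(Cn\sigma_n)^k$ to this sum. So the degrees above a fixed bound are negligible, and there are only polynomially many other terms. It follows that $P^*$, $\|P\|_2$ and $e^{nV_n(\tau)}$ agree up to factors $e^{o(n)}$. By Lemma \ref{lem:prob} so does $\|P\|_1$, and the same lemma gives the last assertion.
\end{proof}

Suppose now that Lemma \ref{lem:normal} applies on a set containing $[x,y]$, with $c_0>\tau$. By (b), we may compute $D_n(x,y)$ from the factors $e^{Z_i}Y_h(ih,ih-h)$, where $\|Z_i\|\le e^{-\tau n}$. The exterior power of $e^Z$ is $e^{Z^\sharp}$, where $Z^\sharp$ is the induced derivation. For a matrix unit $E$, the operator $E^\sharp$ is contraction with one basis covector, followed by the wedge product with one basis vector. For $x<t_1<\dots<t_k<y$ put
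\[
F_n(t_1,\dots,t_k)=\frac1n\log\max_{E_1,\dots,E_k}
\bigl\|\Pi_y\widehat G_h(y)\widehat Y_h(y,t_k)E_k^\sharp\cdots E_1^\sharp\widehat Y_h(t_1,x)\widehat G_h(x)^{-1}\Pi_x\bigr\| ,
\]
where the $E_j$ run over the matrix units.

Moving $t_j$ by $\epsilon$ conjugates $E_j$ by a matrix with condition number at most $e^{Cn\epsilon}$. So $F_n$ is Lipschitz in the $t_j$, uniformly in $n$ and up to an error $O(1/n)$. The same holds for $x$ and $y$ as long as they lie in $(0,1)$. Now expand the product in powers of the $Z_i$. As in Lemma \ref{lem:reduce}, only the degrees below a fixed $k_0$ matter. The triangle inequality and Cauchy's estimate give
\begin{equation}
\label{eq:insert}
D_n(x,y)=\max_{0\le k\le k_0}\ \sup_{t_1<\dots<t_k}\bigl(F_n(t_1,\dots,t_k)-k\tau\bigr)+o(1)
\end{equation}
for every sufficiently large $k_0$. Here the Lipschitz property is used to separate coinciding times.

\begin{lemma}
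\label{lem:history}
Let $K\subset\C\setminus\mathcal C$ be compact. If $\tau$ is small enough, then for every $\lambda\in K$ the numbers in Lemma \ref{lem:reduce} tend to $\Phi_\tau(\lambda)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:normal} applies on $[0,1]$ with $1\times1$ blocks, uniformly for $\lambda\in K$. Each $E_j^\sharp$ annihilates a basis vector of the exterior power, fixes it, or exchanges one of its indices. So, for given $t_j$ and $E_j$, the quantity inside the norm in $F_n$ is a sum over the initial set $I(0)$. Each non-zero term corresponds to a history with $\#I\le k$. By \eqref{eq:vander}, its modulus is $\exp\bigl(n(H_I-\int\log|a_{-q}|)+O(1)\bigr)$. Thus \eqref{eq:insert} gives the upper bound $\Phi_\tau$.

For the lower bound we must exclude cancellation. Let $g(\lambda)$ be the integral over $[0,1]$ of the logarithm of the ratio between the $(q+1)$-st and $q$-th smallest moduli of the roots. It is continuous, and positive by (A3). Two distinct histories in the same sum differ at every time, so
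\[
H_I+H_{I'}\le2U^{\fr}-g .
\]
The functions $U^{\fr}-\Phi_\tau$ are upper semicontinuous and decrease to $0$ as $\tau\downarrow0$. By Dini's theorem they are less than $g/3$ on $K$ for small $\tau$. A nearly optimal history $I$ then has $H_I>U^{\fr}-g/2$. We may assume that its exchanges occur at distinct times. Its term is exponentially larger than all the others in the corresponding sum.
\end{proof}

For $\lambda$ near $\mathcal C$ we work locally in $x$ and then glue.

\begin{lemma}
\label{lem:local}
Let $(x_0,\lambda_0)\in[0,1]\times\C$. There are neighborhoods $O$ of $x_0$ in $[0,1]$ and $O'$ of $\lambda_0$, and a number $\tau_1>0$, such that $D_n(x,y)$ converges for $\tau<\tau_1$, for a.e.\ $\lambda\in O'$, and for all $x<y$ in $O$.
\end{lemma}

\begin{proof}
We take $O$ to contain neither $0$ nor $1$, unless that point is $x_0$. The Riesz projections at the distinct eigenvalues of $A$ at $(x_0,\lambda_0)$ give a holomorphic block diagonalization nearby, say $\C^m=\bigoplus_bV_b$. By (A2), $\dim V_b\le2$. Take a holomorphic logarithm of each block and apply Lemma \ref{lem:normal}, with $\tau_1=c_0$.

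A $2\times2$ block comes from a non-degenerate critical point of $a_x$, with critical value $v(x)$. The squared difference of the logarithms of its eigenvalues is $\lambda-v(x)$ times a non-vanishing holomorphic function. So Lemma \ref{lem:wkb} applies. Write $Y_b$ for the blocks of $Y_h$. For a.e.\ $\lambda$, the numbers
\begin{equation}
\label{eq:rates}
\tfrac1n\log\bigl\|{\wedge^k}Y_b(t',t)\bigr\|,\qquad 0\le k\le\dim V_b,
\end{equation}
converge for the pairs $(t,t')$ allowed in that lemma. For $k=\dim V_b$ this is Liouville's formula. By \eqref{eq:insert} and the Lipschitz property, it suffices to prove that $F_n$ converges when all pairs among $x,t_1,\dots,t_k,y$ are allowed.

The space $\wedge^q\C^m$ is the orthogonal sum of the spaces $\bigotimes_b\wedge^{k_b}V_b$ with $\sum k_b=q$. On each of them $\widehat Y_h$ acts as $\bigotimes_b\wedge^{k_b}Y_b$. Fix the blocks that contain the row and the column of each $E_j$, and say that these blocks are \emph{touched} at $t_j$. Different initial degrees $(k_b)$ lead to different final degrees, so we may fix the initial degrees too. We discard the choices for which some degree leaves $[0,\dim V_b]$ after a contraction or a wedge product, since they give zero.

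Because $\dim V_b\le2$, the contractions and wedge products with basis vectors run, up to sign, through all matrix units between consecutive exterior powers of $V_b$. Suppose that $0<x<y<1$. Then the maximum over the remaining choices of the $E_j$ is comparable to
\[
\prod_b\prod_{[t,t']}\bigl\|{\wedge^k}Y_b(t',t)\bigr\| .
\]
Here $[t,t']$ runs over the intervals into which the touches of $b$ divide $[x,y]$, and $k$ is the degree of $b$ on that interval.

If $x=0$, the product of the first factors of all the blocks is replaced by the norm of their tensor product applied to the appropriate component of $\widehat G_h(0)^{-1}e$. By \eqref{eq:wkb} this tensor product, after normalization, is within $O(h)$ of a rank one map. That map pairs its argument with a wedge product of $q$ distinct left eigenvectors of $A(0)$. By \eqref{eq:vander} the pairing is non-zero, so the estimate is unchanged. The case $y=1$ is symmetric.

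Thus $F_n$ is, up to $o(1)$, the maximum of finitely many sums of the convergent numbers \eqref{eq:rates}.
\end{proof}

The gluing step is a version of the avalanche principle of Goldstein and Schlag \cite{GoS} that survives the supremum over perturbations.

\begin{lemma}
\label{lem:glue}
Let $\lambda_0\notin\Lambda(a_{x_0})$. For every interval $[s,s']\subset[0,1]$ sufficiently close to $x_0$ there is $c_1>0$ such that the following holds for all $\lambda$ near $\lambda_0$ and all $\tau>0$. The unperturbed product $M$ over $[s,s']$ satisfies $\frac1n\log\|\widehat M\|\to\int_s^{s'}\gamma$. Moreover, whenever $0\le x<s<s'<y\le1$,
\[
\min\{\delta_n(x,y),c_1\}=\min\{\delta_n(x,s')+\delta_n(s,y),c_1\}+o(1).
\]
\end{lemma}

\begin{proof}
Near $(x_0,\lambda_0)$ there is a smooth frame in which $A=\diag(A_+,A_-)$, where $A_+$ has size $q$ and $\|A_-\|\|A_+^{-1}\|\le\theta<1$. In this frame every admissible factor $B$ equals $\diag(A_+,A_-)+O(h)$. Its action on graphs,
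\[
Z\mapsto(B_{21}+B_{22}Z)(B_{11}+B_{12}Z)^{-1},
\]
is a uniform contraction of a small ball. So the forward images of the first coordinate subspace are graphs of size $O(h)$, and the perturbation moves them by $O(e^{-\tau n})$. The same holds for the backward images of the second subspace. Hence the perturbed product over $[s,s']$ has the form $G'\diag(M_+,M_-)G$, where
\[
|\det M_+|=\exp\Bigl(n\int_s^{s'}\gamma+o(n)\Bigr),\qquad \|M_-\|\|M_+^{-1}\|=O(e^{-c_1n}).
\]
The matrices $G,G'$ and their inverses are bounded, and they are within $O(e^{-\tau n})$ of their unperturbed values. The exterior power of the product is
\begin{equation}
\label{eq:rankone}
\det M_+\cdot\widehat G'\bigl(ee^T+O(e^{-c_1n})\bigr)\widehat G .
\end{equation}
This proves the first assertion.

Let $M_l$ and $M_r$ be the perturbed products over $[x,s]$ and $[s',y]$. Using the unperturbed $G$ and $G'$, define
\begin{align*}
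\alpha_n&=\int_x^s\gamma-\tfrac1n\log\sup\|e^T\widehat G\widehat M_l\Pi_x\|,\\
\beta_n&=\int_{s'}^y\gamma-\tfrac1n\log\sup\|\Pi_y\widehat M_r\widehat G'e\| .
\end{align*}
Insert \eqref{eq:rankone} into the definition of $D_n(x,y)$. By (a), its error term contributes at most $\exp(n\int_x^y\gamma-c_1n+o(n))$. The main term factorizes. To bound its supremum from below, leave the factors in $[s,s']$ unperturbed. To bound it from above, absorb the variations of $G$ and $G'$ into the adjacent factors of $M_l$ and $M_r$, and use (b).

It follows that $\delta_n(x,y)$ and $\alpha_n+\beta_n$ agree up to $o(1)$ after truncation at $c_1$. In the same way $\delta_n(x,s')$ agrees with $\alpha_n$, and $\delta_n(s,y)$ with $\beta_n$. Since $\alpha_n,\beta_n\ge-o(1)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
(i) Fix $\lambda_0$. By (A3), the set $\mathcal X=\{x:\lambda_0\in\Lambda(a_x)\}$ is finite. By compactness we can choose
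\[
0<s_1<s_1'<\dots<s_r<s_r'<1
\]
so that Lemma \ref{lem:glue} applies to each $[s_j,s_j']$, and Lemma \ref{lem:local} applies to each $[s_j,s_{j+1}']$, where $s_0=0$ and $s_{r+1}'=1$. Let $c_1$ be the smallest of the constants in Lemma \ref{lem:glue}. Induction gives
\[
\min\{\delta_n(0,1),c_1\}=\min\Bigl\{\sum_{j=0}^r\delta_n(s_j,s_{j+1}'),\,c_1\Bigr\}+o(1).
\]
The right-hand side converges for a.e.\ $\lambda$ near $\lambda_0$ and all small $\tau$.

To remove the truncation, cover $\mathcal X$ by intervals of total length $\epsilon$. Split the rest of $[0,1]$ into finitely many intervals to which the first assertion of Lemma \ref{lem:glue} applies. Then \eqref{eq:align} gives
\[
\delta_n(0,1)\le C\epsilon+C_\epsilon\tau+o(1)
\]
for all $\lambda$ in a neighborhood of $\lambda_0$. This is less than $c_1/2$ if first $\epsilon$ and then $\tau$ are small. So $D_n(0,1)$ converges for a.e.\ $\lambda$ in a neighborhood of $\lambda_0$, for all $\tau$ below a threshold that depends only on $\lambda_0$.

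Since $\|\sigma_nX_n\|\to0$ in probability, the eigenvalues lie in a fixed disc with probability $1-o(1)$. Cover a larger closed disc by finitely many of these neighborhoods, and let $\tau_0$ be the smallest threshold. Lemma \ref{lem:reduce} now proves (i), because $D_n$ depends only on $a$, $\lambda$ and $\tau$.

(ii) This follows from Lemmas \ref{lem:reduce} and \ref{lem:history}.

(iii) If $\ell_n=o(n)$, apply Theorem \ref{thm:width} with $\kappa_\pm=\infty$. Conversely, suppose that $\mu_n\to\mu^{\fr}$ and that $\ell_n\ge cn$ along a subsequence. Let $K\subset\C\setminus\mathcal C$ be a closed disc. The norm $\|P\|_2$ increases with $\sigma_n$. So Lemma \ref{lem:history} and Markov's inequality give $U^{\fr}\le\Phi_\tau$ a.e.\ on $K$, for some $\tau>0$.

Histories with an exchange contribute at most $U^{\fr}-\tau$ to $\Phi_\tau$. Hence $U^{\fr}$ is, a.e.\ on $K$, the maximum of the finitely many harmonic functions $H_I$ with $I$ constant. It follows that $\mu^{\fr}$ is carried by countably many sets of finite length, namely $\mathcal C$ and the curves on which two distinct such functions agree.

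Almost every $\nu_x$ is then carried by these sets as well, and $\nu_x$ has a density with respect to length. So there are $\epsilon>0$ and a single set of finite length that meets infinitely many $\Lambda(a_x)$ in length at least $\epsilon$. Some point of this set lies on infinitely many $\Lambda(a_x)$, contrary to (A3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simple}]
Fix $\lambda\notin\mathcal C$ with $N(\lambda)\le1$. By Lemma \ref{lem:history}, for all small $t>0$,
\[
U^{\fr}-t\le\lim_nV_n(t)\le U^{\fr}.
\]
The function $V_n$ is convex. For small $0<t'<t<\tau$ this gives
\[
\liminf_nV_n(\tau)\ge U^{\fr}-t-(\tau-t)\frac{t}{t-t'},
\]
and the right-hand side tends to $U^{\fr}-\tau$ as $t'\to0$. On the other hand, every non-empty matching contributes at most $V_n(t)-(\tau-t)$ to $V_n(\tau)$. The empty matching contributes the unperturbed potential. Therefore
\[
V_n(\tau)=\max\Bigl\{\tfrac1n\log|\det(T_n(a)-\lambda)|,\ U^{\fr}(\lambda)-\tau\Bigr\}+o(1).
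\]
The first entry tends to $U^{\det}$ in $L^1_{\mathrm{loc}}$. Pass to subsequences that converge almost everywhere, and apply Lemma \ref{lem:reduce}.
\end{proof}

\section{Examples and a conjecture for discrete noise}
\label{sec:ex}

\begin{example}
\label{ex:ellipse}
Let $a=d(x)z^{-1}+b(x)+c(x)z$ be continuous with $cd\ne0$, and take $\kappa_\pm=\kappa$ in Theorem \ref{thm:width}. Put $s=\sqrt{cd}$ and $g=\frac12\log|d/c|$. Let $G_x$ be the Green function of the complement of the segment $[b-2s,b+2s]$. Jensen's formula gives
\[
J(x,\lambda,\rho)=\log|s(x)|+\max\{|\rho-g(x)|,\,G_x(\lambda)\}.
\]
So the limit is the image of the normalized Lebesgue measure under
\[
(x,\theta)\longmapsto b(x)+2s(x)\cos\bigl(\theta+ir(x)\bigr),\qquad r(x)=(|g(x)|-\kappa)_+ .
\]
Comparing potentials, we see that the frozen law holds if and only if $\kappa\ge\max|g|$. The Weyl law holds if and only if $\kappa=0$ or $g\equiv0$.

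The first figure of \cite{GS} uses $a=iz^{-1}+1-2x+\frac i4z$ and $\sigma_n=1/n$. If $W_n^\pm\sim w\log_2n$, then $r=(1-1/w)_+\log2$. For noise satisfying \eqref{eq:noise}, the segments thus begin to open into ellipses at bandwidth $\log_2n$.
\end{example}

\begin{example}
\label{ex:melt}
Let $a=V(1-x)+\alpha(z+z^{-1})$, where $\alpha>0$ and $V$ is analytic with $\im V'>0$. Assume the holomorphic extension hypothesis (H2) of \cite{Sh}, which holds in particular for affine $V$. After reversing the indices, $T_n(a)$ is the matrix in the Main Theorem of \cite{Sh}. That theorem states that the eigenvalue distributions converge to a measure $\mu^{\det}$ on finitely many analytic arcs. It also gives $\mathcal A=U^{\fr}-U^{\det}$ as twice the minimum of four explicit actions. The function $\mathcal A$ is continuous, positive in the interior of $\bigcup_x\Lambda(a_x)$, and zero elsewhere.

The frozen segments are pairwise disjoint, so (A3) holds and $N\le1$. By Theorem \ref{thm:simple}, for every $\tau>0$ the limiting potential is
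\[
U^{\fr}-\min\{\mathcal A,\tau\}.
\]
The limit coincides with $\mu^{\fr}$ on $\{\mathcal A>\tau\}$ and with $\mu^{\det}$ on $\{\mathcal A<\tau\}$. Any remaining mass lies on the level set $\{\mathcal A=\tau\}$. The noise leaves the unperturbed distribution unchanged exactly when $\tau\ge\max\mathcal A$.

The same conclusions hold for the symbol of \cite{GS} in Example \ref{ex:ellipse}. After multiplication by $i$, its unperturbed matrix is similar to the one with $V(x)=i(2x-1)$ and $\alpha=1/2$.
\end{example}

The logarithmic condition in \eqref{eq:noise} was used only for the last assertion of Lemma \ref{lem:prob}. It excludes the binomial noise in the experiments of \cite{GS}. We expect that it can be removed, but we have not proved this.

\begin{conjecture}
Theorems \ref{thm:width}, \ref{thm:size} and \ref{thm:simple} hold for every $\xi$ with mean $0$ and variance $1$.
\end{conjecture}

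\end{document}
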